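# Sparsity Thresholds for Linear Mixed Models with Crossed Random Slopes

Claude

*Autonomous unpublished manuscript*

### Abstract

In a densely observed linear mixed model with crossed random slopes, a fixed effect with no random slope of its own has the same asymptotic variance as in ordinary regression, however large the random effects are. We determine how much of this guarantee survives when most cells are empty. For designs with few short cycles, the total sample size is replaced by the smallest number of residual degrees of freedom obtainable by dividing the observations between two nested models. For randomized designs we evaluate this number by a max–min formula, valid for all subject and item totals and every distribution of the random slope predictors. The formula exhibits a sharp threshold, below which the guaranteed information is a vanishing fraction of the sample size. The threshold is governed by linear dependence among predictor values rather than by moments. A corrected sample size formula follows.

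*Keywords:* Fisher information, local weak convergence, residual degrees of freedom, sample size calculations, sparse random matrices.

## 1 Introduction

Data classified by both subjects and items arise in psychology (Baayen *et al.*, 2008) and in electronic commerce (Gao & Owen, 2020). They are often analyzed with a linear mixed model in which each subject and each item has its own random intercept and slopes. In many applications a subject meets only a few of the items.

Lyu *et al.* (2024) and Jiang *et al.* (2024) obtained explicit asymptotic covariance matrices for crossed models in which every cell count diverges. The second of these articles allows random slopes. It finds that a fixed effect without a random slope has asymptotic variance proportional to $\sigma^2/N$, where $\sigma^2$ is the error variance and $N$ is the total sample size. The random effects covariance matrices do not appear, so the resulting sample size formula can be used without guessing them. Sparse designs are left open there. Work on sparse designs, such as Ghosh *et al.* (2022) and Ghandwani *et al.* (2023), has mainly concerned scalable computation and consistency.

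We ask how sparse a design can be before it becomes impossible to guarantee a variance of order $\sigma^2/N$, and what the best constant is when it is possible. Counting parameters gives the wrong answer to both questions. The right answer involves the rank and the small singular values of the random effects design matrix.

Two cases of the rank problem are understood. For random intercepts it amounts to counting connected components. For generic predictors the matrix is a frame matrix from rigidity theory, whose rank is that of a union of cycle matroids (White & Whiteley, 1987). Frieze & Johansson (2018) evaluated this rank on Erdős–Rényi graphs for two-dimensional predictors. It has a transition at the orientability threshold of Cain *et al.* (2007) and Fernholz & Ramachandran (2007). Peled (2026) established the corresponding transition for generic bar-joint rigidity in every dimension. None of these results covers a predictor such as a dose with three levels, or a covariate with a point mass at zero. Nor do the rank formulae of Bordenave *et al.* (2011) and Coja-Oghlan *et al.* (2023), in which only the positions of the non-zero entries matter. In our problem, matrices with identical zero patterns can have ranks that differ by order $N$.

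We solve the problem for every predictor distribution, and the solution is expressed entirely through the two nested models that are being crossed. Our method is to regularize a recursion on a limiting tree and then use re-rooting to select among its fixed points. This strategy is due to Bordenave *et al.* (2011), Lelarge (2012) and Salez (2013). Here the recursion carries random subspaces, and the resulting optimization is over functions of the predictor.

Section 2 describes the model and Section 3 states the results. Section 4 gives heuristics, Section 5 treats sample size calculations and Section 6 concludes. All proofs are in the supplement that follows the references.

## 2 Model Description and Fisher Information

Observation $e\in\{1,\ldots,N\}$ belongs to subject $i(e)\in\{1,\ldots,m\}$ and item $i'(e)\in\{1,\ldots,m'\}$. We use the model of Jiang *et al.* (2024), with empty cells allowed:

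$$
Y_e=x_e^T\big(\beta_A+U_{i(e)}+U'_{i'(e)}\big)+x_{Be}^T\beta_B+\varepsilon_e. \tag{1}
$$

Here $x_e\in\mathbb R^d$ and $x_{Be}\in\mathbb R^{d_B}$. Given the design and predictors, the variables $U_i\sim N(0,\Sigma)$, $U'_{i'}\sim N(0,\Sigma')$ and $\varepsilon_e\sim N(0,\sigma^2)$ are independent. The matrices $\Sigma$ and $\Sigma'$ are positive definite and $\sigma^2>0$.

Let $X_A$ and $X_B$ have rows $x_e^T$ and $x_{Be}^T$. Let $Z=[Z_1\ Z_2]$, where row $e$ of $Z_1$ has $x_e^T$ in block $i(e)$, row $e$ of $Z_2$ has $x_e^T$ in block $i'(e)$, and all other entries are zero. The response has conditional covariance matrix

$$
V=Z_1(I_m\otimes\Sigma)Z_1^T+Z_2(I_{m'}\otimes\Sigma')Z_2^T+\sigma^2I .
$$

Write $\mathcal I_B$ and $\mathcal I_{\sigma^2}$ for the conditional Fisher information about $\beta_B$ and $\sigma^2$, each adjusted for all other parameters. In particular,

$$
b^T\mathcal I_Bb=\min_a\,(X_Bb-X_Aa)^TV^{-1}(X_Bb-X_Aa), \tag{2}
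$$

and $\mathcal I_B^{-1}$ is the covariance matrix of the generalized least squares estimator of $\beta_B$.

We regard the design as a bipartite graph. Its vertices are the subjects and items, and its edges are the observations. Two observations in the same cell form a cycle of length two. The degree $\deg(v)$ is the number of observations at vertex $v$.

For a finite list $S$ of vectors, or a set $S$ of observations carrying the vectors $x_e$, define

$$
\operatorname{rk}(S)\equiv\dim\operatorname{span}(S),\qquad \operatorname{nul}(S)\equiv|S|-\operatorname{rk}(S).
$$

Let $S_v$ denote the observations of $S$ at $v$. Then $\sum_i\operatorname{nul}(S_i)$ is the number of residual degrees of freedom left in $S$ after fitting subject effects only. The *split degrees of freedom* of the design is

$$
\nu\equiv\min_{S\subseteq\{1,\ldots,N\}}\Big\{\sum_{i=1}^m\operatorname{nul}(S_i)+\sum_{i'=1}^{m'}\operatorname{nul}\big((S^c)_{i'}\big)\Big\}. \tag{3}
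$$

Computing $\nu$ is a matroid partition problem (Edmonds & Fulkerson, 1965).

## 3 Asymptotic Information Results

We let $N\to\infty$ and use the following assumptions:

- **(A1)** For each fixed $L$ and $t$, only $o(N)$ observations lie on a cycle of length at most $t$ whose vertices all have degree at most $L$.
- **(A2)** The pairs $(x_e,x_{Be})$ are independent of the design, and are independent and identically distributed with a law that does not depend on $N$. The law of $x_e$ is denoted by $\mu$.
- **(A3)** $x_{Be}=\Gamma x_e+\zeta_e$, where $E(\zeta_e|x_e)=0$ and $E(\zeta_e\zeta_e^T|x_e)=\Omega$, for constant matrices $\Gamma$ and $\Omega$ with $\Omega$ positive definite.

Nothing is assumed about $\mu$. Assumption (A3) is used only for statements about $\beta_B$. It holds, for example, when $x_e$ includes an intercept and $x_{Be}$ is an independently randomized treatment. When $E(x_ex_e^T)$ is finite and invertible, $\Omega^{-1}$ is the matrix $C_{\beta_B}$ of Jiang *et al.* (2024). The symbol $\succeq$ denotes the positive semidefinite ordering.

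**Result 1.** *Assume (A1)–(A3) for a sequence of non-random designs.*

*(a) We have $0\le N-\operatorname{rank}(Z)-\nu=o_P(N)$.*

*(b) For all $(\Sigma,\Sigma',\sigma^2)$, with a remainder that does not depend on them,*

$$
\sigma^2\mathcal I_B\succeq\nu\,\Omega+o_P(N)\qquad\text{and}\qquad 2\sigma^4\mathcal I_{\sigma^2}\ge\nu .
$$

*(c) Both inequalities in (b) are equalities up to $o_P(N)$ along every parameter sequence for which*

$$
\tau_N\equiv\sigma^2/\min\{\lambda_{\min}(\Sigma),\lambda_{\min}(\Sigma')\}\to0,
$$

*however slowly.*

We next evaluate $\nu$. Fix the subject and item totals, and give each vertex $v$ a set of $\deg(v)$ slots. The design is *randomized* if the $N$ subject slots are matched to the $N$ item slots uniformly at random.

Let $\mathcal Q$ be the set of measurable functions $q:\mathbb R^d\to[0,1]$, identified when equal $\mu$-almost everywhere. Draw $j$ independent vectors from $\mu$ and retain each drawn vector $x$ independently with probability $q(x)$. Call the retained list $\mathcal S_j(q)$. The expected residual degrees of freedom of the two nested models after such thinning, divided by $N$, are

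$$
\psi(q)\equiv\frac1N\sum_{i=1}^mE\operatorname{nul}\{\mathcal S_{\deg(i)}(q)\},\qquad
\psi'(q')\equiv\frac1N\sum_{i'=1}^{m'}E\operatorname{nul}\{\mathcal S_{\deg(i')}(q')\}.
$$

Primes refer to items and never denote derivatives.

**Result 2.** *For randomized designs with arbitrary totals, the conclusions of Result 1 hold under (A2)–(A3) alone. Moreover, $\nu/N-\delta\to0$ in probability, where*

$$
\delta\equiv\max_{q\in\mathcal Q}\ \min_{q'\in\mathcal Q}\ \Big\{\psi(q)+\psi'(q')-\int qq'\,d\mu\Big\}. \tag{4}
$$

For the third result, let $\Psi(f)$ be the expected value of $\operatorname{nul}$ for a Poisson sample with intensity measure $f\,d\mu$. Here $f$ ranges over bounded non-negative measurable functions.

**Result 3.** *Assume (A2). Suppose that $m=m'$, that the observations are placed in independent uniformly chosen cells, and that $N/m\to k\in(0,\infty)$. Then $\nu/N$ converges in probability to*

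$$
\delta(k)=\frac2k\,\max_{f}\Big\{\Psi(f)-\frac1{2k}\int f^2d\mu\Big\}. \tag{5}
$$

*This limit is positive if and only if*

$$
k>k^*\equiv\inf_{f:\,\int f\,d\mu>0}\ \frac{\int f^2d\mu}{2\Psi(f)}. \tag{6}
$$

*If $\mu(\{0\})=0$ then*

$$
d_{\rm eff}\le k^*\le2d_{\rm eff},\qquad\text{where}\quad d_{\rm eff}\equiv\inf_W\frac{\dim W}{\mu(W)} \tag{7}
$$

*and $W$ ranges over the linear subspaces of $\mathbb R^d$ having $\mu(W)>0$.*

We make the following remarks.

1. The dense-design variances $\sigma^2C_{\beta_B}/N$ and $2\sigma^4/N$ become sharp worst-case variances when $N$ is replaced by $N\delta$. If $\delta\to0$ then no bound of order $\sigma^2/N$ for $\beta_B$ holds uniformly in $\Sigma$ and $\Sigma'$.

2. For a fixed design, letting $\Sigma$ and $\Sigma'$ diverge simply turns the random effects into fixed effects. Result 1(c) says more: this limit can be interchanged with $N\to\infty$. Thus the worst case does not arise only at variance ratios that grow rapidly with $N$.

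3. Taking $q=1$ for a lower bound in (4), and $q'=0$ for an upper bound, gives
$$
1-\frac{d(m+m')}N\le\psi(1)-\frac{dm'}N\le\delta\le\psi(1).
$$
So $\delta\to1$ for dense designs. When $m'=o(N)$, crossing with items costs nothing beyond the subject-only nested model. The full formula is needed when $m$ and $m'$ both have order $N$.

4. Assumption (A1) is automatic if all item totals diverge, but it cannot be dropped from Result 1. For disjoint $2\times2$ tables with one observation per cell and $x_e=1$, we have $\nu=0$ and $N-\operatorname{rank}(Z)=N/4$.

5. Neither constant in (7) can be improved. If $x_e$ codes a factor with $d$ equally likely levels, then $\Psi(f)=\sum_a(\lambda_a-1+e^{-\lambda_a})$ with $\lambda_a=f(a)/d$, and $k^*=d=d_{\rm eff}$. Suppose instead that any $d$ draws from $\mu$ are almost surely linearly independent. Then $d_{\rm eff}=d$ again, and $j$ draws have nullity $(j-d)_+\le j(j-1)/(4d-2)$. Hence $\Psi(f)\le(\int f\,d\mu)^2/(4d-2)$ and $k^*\ge2d-1$.

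6. The nullity of $j$ vectors is never below $(j-d)_+$. Predictors in general position therefore have the highest threshold for a given $d$.

## 4 Heuristics on the Nested/Crossed Connection

This section is not used in the proofs.

An observation can be used up in estimating one direction of its subject's effect, or one direction of its item's effect. Definition (3) counts the observations left over when this choice is made as efficiently as possible. On a short cycle the two uses can duplicate each other, as in Remark 4. Result 1(a) says that long cycles cause a negligible amount of duplication.

To interpret (4), call an observation *usable by its subject* if the item contribution $x^TU'_{i'}$ can be estimated from other observations with variance of order $\sigma^2$. Let $q(x)$ be the probability of this, given the predictor value $x$. Define $q'(x)$ by exchanging subjects and items.

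A subject's contribution can be recovered when $x$ lies in the span of that subject's other usable observations. The probability of this event is the gradient of $\psi$, so

$$
q'=\nabla\psi(q),\qquad q=\nabla\psi'(q'). \tag{8}
$$

These are the stationarity equations of (4).

Equations (8) can have several solutions, and the largest need not be the relevant one. In the setting of Result 3 with an intercept and one continuous predictor, a non-zero solution appears at $k\approx3.35$, but $\delta(k)=0$ until $k\approx3.59$. In between, many contributions could be estimated with finite variance if the effects $t$ steps away were known, but those variances diverge with $t$. The proof therefore tracks variances as well as spans.

## 5 Statistical Utility

Let $\beta$ be one entry of $\beta_B$ and let $C$ be the corresponding diagonal entry of $\Omega^{-1}$. Fix $\sigma$, $h>0$ and $\alpha\in(0,1)$. Consider testing $\beta=0$ against $\beta>0$ at level $\alpha$, conditionally on the design and predictors. The *guaranteed power* of a test is the infimum of its power at $\beta=h\sigma/\sqrt N$ over $\Sigma$, $\Sigma'$ and the other fixed effects. Let $\Phi$ be the standard normal distribution function.

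**Corollary 1.** *In the setting of Result 1 or Result 2, suppose that $\nu/N$ converges in probability to a constant $\delta$. No level $\alpha$ test has guaranteed power above*

$$
\Phi\big\{h\sqrt{\delta/C}-\Phi^{-1}(1-\alpha)\big\}+o_P(1).
$$

*If $\delta>0$, this bound is attained by the $t$-test from least squares regression on $[Z\ X_B]$.*

To first order, power $P$ at effect size $\Delta$ can therefore be guaranteed precisely when

$$
N\delta\ \ge\ N_0\equiv\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(P)\}^2\sigma^2C/\Delta^2 . \tag{9}
$$

The formula of Jiang *et al.* (2024) corresponds to $\delta=1$. Their interaction example has $C=48$, $\sigma=0.4$, $\Delta=0.25$, $\alpha=0.05$ and $P=0.9$, giving $N_0\approx1{,}052$.

Suppose that the observations in that example are instead scattered over $1{,}000$ subjects and $1{,}000$ items. Suppose also that a further covariate $T$, independent of the other predictors, may carry crossed random slopes, so that $x_e=(1,T)^T$. For the four cases in Table 1, constant $f$ suffices in (5) and (6); see Section S.5. With $u=1-e^{-f/3}$, the functions $\Psi(f)$ are, in order,

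$$
f-1+e^{-f},\qquad f-2+2e^{-f/2},\qquad f-3u+u^3,\qquad f-2+(2+f)e^{-f}.
$$

| Random effects | $k^*$ | $\delta(2)$ | $\delta(3)$ | $\delta(4)$ | $\delta(6)$ | $\delta(10)$ | $N$ from (9) |
|---|---|---|---|---|---|---|---|
| Intercept only | 1 | 0.162 | 0.369 | 0.510 | 0.667 | 0.800 | 2,940 |
| $T$ uniform on two values | 2 | 0 | 0.049 | 0.162 | 0.369 | 0.603 | 4,590 |
| $T$ uniform on three values | 2.89 | 0 | 0.005 | 0.117 | 0.352 | 0.601 | 4,790 |
| $T$ continuous | 3.59 | 0 | 0 | 0.068 | 0.340 | 0.600 | 4,940 |

*Table 1: Thresholds, guaranteed information fractions and required sample sizes. Entries are rounded numerical evaluations of (5), (6) and (9).*

The thresholds 1 and 2 reduce to the giant component threshold, and 3.59 is the known orientability threshold. The three-level case reduces to neither. The last three rows have the same number of parameters, and parameter counting would place all three thresholds at 4.

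## 6 Concluding Remarks

The information about $\beta_B$ and $\sigma^2$ that a sparse crossed design can guarantee is determined by its two nested submodels. For randomized designs, formula (4) covers every degree of imbalance and every distribution of the random slope predictors.

Our statements concern Fisher information and attainable power. We have not derived the sparse-design limit law of the full maximum likelihood estimator, or the asymptotic covariances for $\beta_A$, $\Sigma$ and $\Sigma'$. It would also be useful to know the information about $\beta_B$ when $E(x_{Be}|x_e)$ is non-linear.

---

# Supplement: Derivation of the Results

## S.1 Notation

### S.1.1 Reduced graphs and local limits

Fix an integer $L\ge1$. At most $2N/L$ vertices have degree above $L$. Replace each of them by private copies, one for each of its observations. Call these copies *pinned* and all other vertices *free*. The resulting graph $\mathcal G_L$ has $N$ edges and degrees at most $L$. Let $Z_L$ consist of the columns of $Z$ that belong to free vertices.

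The *$t$-neighbourhood* of an edge $e$ is the subgraph of $\mathcal G_L$ induced by the vertices within distance $t$ of an end of $e$. It is rooted at $e$ and retains the subject/item and free/pinned labels. For each $t$ there are finitely many isomorphism types.

We say that $\mathcal G_L$ *converges locally* to a random tree $\mathcal T$ with root edge $o$ if, for every $t$, the proportion of edges of each type converges in probability to the corresponding probability for $(\mathcal T,o)$. We give the edges of $\mathcal T$ independent marks $x_e\sim\mu$. All functions of rooted marked graphs below are measurable and invariant under isomorphism.

Local convergence has two standard consequences (see Aldous & Lyons, 2007, for background). First, for any bounded function $h$ of the marked $t$-neighbourhood,

$$
N^{-1}\sum_eh(e)\to Eh(o)\quad\text{in probability.} \tag{S.1}
$$

Indeed, given the design, the mean is a linear function of the type proportions. The variance is $O(1/N)$, because each term shares marks with boundedly many others.

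Second, let $v$ be the subject end of $o$, or the item end. For any bounded function $h$ of the whole rooted marked tree,

$$
Eh(o)=E\Big\{\frac1{\deg(v)}\sum_{f\ni v}h(f)\Big\}. \tag{S.2}
$$

This is an identity for a uniformly chosen edge of a finite graph. It passes to the limit for functions of a finite neighbourhood, and those functions determine the law.

For a set $F$ of edges, define

$$
g_F(e)\equiv\mathbf 1(e\in F)-\sum_{v\in e,\ v\text{ free}}\frac{\operatorname{rk}(F_v)}{\deg(v)} .
$$

On $\mathcal G_L$ we have $\sum_eg_F(e)=|F|-\sum_{v\text{ free}}\operatorname{rk}(F_v)$.

### S.1.2 A variance recursion

For a positive semidefinite matrix $M$, put

$$
R(x,M)\equiv\sup_a\,(2a^Tx-a^TMa).
$$

This equals $x^TM^+x$ if $x$ is in the range of $M$, and is infinite otherwise. It is decreasing in $M$. Interchanging suprema shows that

$$
M_t\downarrow M\quad\text{implies}\quad R(x,M_t)\uparrow R(x,M). \tag{S.3}
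$$

For an edge $f$ at $v$, let $v^f$ be its other end. On a marked tree and for $\tau\ge0$, set $r^\tau_0(e,v)=0$. Set $r^\tau_t(e,v)=0$ for all $t$ if $v$ is pinned. For free $v$, with the convention $1/\infty=0$, set

$$
r^\tau_{t+1}(e,v)=R\Big(x_e,\ \tau I+\sum_{f\ni v,\ f\ne e}\frac{x_fx_f^T}{1+r^\tau_t(f,v^f)}\Big). \tag{S.4}
$$

By induction, $r^\tau_t$ increases with $t$ and increases as $\tau$ decreases. By (S.3), the limit $r^\tau\equiv\lim_tr^\tau_t$ satisfies (S.4) with the subscripts removed. Induction and (S.3) also give $r^\tau_t\uparrow r^0_t$ as $\tau\downarrow0$. Interchanging the two increasing limits gives $r^\tau\uparrow r^0$. For $\tau>0$, every $r^\tau(e,v)$ is finite.

For an edge $e$ with ends $v$ and $v'$, define

$$
\rho^\tau_t(e)\equiv\{1+r^\tau_t(e,v)+r^\tau_t(e,v')\}^{-1},
$$

and define $\rho^\tau(e)$ in the same way from $r^\tau$. Bounded convergence gives

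$$
\bar\rho\equiv E\rho^0(o)=\lim_{\tau\downarrow0}E\rho^\tau(o)=\lim_{\tau\downarrow0}\lim_{t\to\infty}E\rho^\tau_t(o). \tag{S.5}
$$

### S.1.3 Branching trees

Put $\psi_j(q)\equiv j^{-1}E\operatorname{nul}\{\mathcal S_j(q)\}$ and $\psi_\infty(q)\equiv\int q\,d\mu$. Then

$$
0\le\psi_j\le1\qquad\text{and}\qquad0\le\psi_\infty-\psi_j\le d/j. \tag{S.6}
$$

For probability vectors $\pi$ and $\pi'$ on $\{1,2,\ldots,\infty\}$, write

$$
\psi=\sum_j\pi_j\psi_j,\qquad\psi'=\sum_j\pi'_j\psi_j,\qquad H(q,q')=\psi(q)+\psi'(q')-\int qq'\,d\mu,
$$

and put $\delta(\pi,\pi')\equiv\max_q\min_{q'}H(q,q')$. Formula (4) is the case in which $\pi_j$ and $\pi'_j$ are the proportions of observations whose subject and item, respectively, have degree $j$.

Now let $\pi$ and $\pi'$ be supported on $\{1,\ldots,L,\infty\}$. A *subject branch* starts with a subject of class $J\sim\pi$. If $J=\infty$ the subject is pinned. Otherwise it is free and has $J-1$ child edges, which lead to independent item branches. Item branches are defined in the same way from $\pi'$. The tree $\mathcal T(\pi,\pi')$ consists of an edge $o$ joining a subject branch to an independent item branch.

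## S.2 Lemmas

### S.2.1 Two matrix lemmas

**Lemma 1.** *Let $M$ be positive semidefinite, $w>0$ and $R=R(x,M)$. Then $wx^T(M+wxx^T)^+x$ equals $wR/(1+wR)$ if $R<\infty$, and equals $1$ otherwise. If $M$ is positive definite, then*

$$
\min_a\{(s-x^Ta)^2+a^TMa\}=s^2/(1+R).
$$

**Lemma 2.** *Assume (A2)–(A3), and let $\zeta$ have rows $\zeta_e^T$. If $0\preceq M\preceq I_N$ is a function of the design and $X_A$, then $\zeta^TM\zeta=\operatorname{tr}(M)\,\Omega+o_P(N)$.*

### S.2.2 A lemma on the max–min problem

**Lemma 3.** *Suppose that $\sum_{j<\infty}j(\pi_j+\pi'_j)<\infty$. Then $\psi$ is convex, with $L^2(\mu)$ gradient*

$$
\nabla\psi(q)(x)=\pi_\infty+\sum_{j<\infty}\pi_jP\{x\in\operatorname{span}\mathcal S_{j-1}(q)\},
$$

*and likewise for $\psi'$. Call $(q,q')$ stationary if it satisfies (8). The extrema defining $\delta(\pi,\pi')$ are attained, and*

$$
\delta(\pi,\pi')=\max\{H(q,q'):(q,q')\text{ is stationary}\}.
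$$

*If $\pi=\pi'$, then $\delta(\pi,\pi)=\max_qH(q,q)$, and every maximizer satisfies $q=\nabla\psi(q)$.*

### S.2.3 Three lemmas on tree limits

**Lemma 4.** *Let $\mathcal T$ be a local limit as in Section S.1.1, and put $F^*\equiv\{e:\rho^0(e)>0\}$. Then $Eg_{F^*}(o)=\bar\rho$.*

**Lemma 5.** *If $\mathcal G_L$ converges locally to a tree and $0<\tau_N\to0$, then*

$$
\frac1N\operatorname{tr}\big\{(I+Z_LZ_L^T/\tau_N)^{-1}\big\}\le\bar\rho+o_P(1)
\qquad\text{and}\qquad
\frac1N\max_F\sum_eg_F(e)\ge\bar\rho-o_P(1).
$$

**Lemma 6.** *If the local limit is $\mathcal T(\pi,\pi')$, then $\bar\rho=\delta(\pi,\pi')$.*

## S.3 Derivation of Result 1

### S.3.1 A deterministic chain of inequalities

For every design, all predictor values and all parameter values,

$$
\max_F\sum_eg_F(e)-\frac{2dN}L\ \le\ \nu\ \le\ N-\operatorname{rank}(Z)\ \le\ \sigma^2\operatorname{tr}(V^{-1})\ \le\ \operatorname{tr}\big\{(I+Z_LZ_L^T/\tau_N)^{-1}\big\}. \tag{S.7}
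$$

We verify the four inequalities in turn.

Nullity cannot decrease when vectors are added. Hence, for any $S$ and $F$,

$$
\sum_i\operatorname{nul}(S_i)\ge|S\cap F|-\sum_i\operatorname{rk}(F_i).
$$

Adding the corresponding inequality for $S^c$ and the items gives $\nu\ge|F|-\sum_v\operatorname{rk}(F_v)$, with the sum over all subjects and items. Those of degree above $L$ contribute at most $2dN/L$ to the sum. This proves the first inequality.

For the second, choose a non-singular submatrix of $Z$ of order $\operatorname{rank}(Z)$. Its Laplace expansion along the columns from $Z_1$ has a non-zero term. This yields disjoint sets of observations, of total size $\operatorname{rank}(Z)$, whose rows are linearly independent in $Z_1$ and $Z_2$ respectively. Any $S$ that contains the first set and avoids the second gives a value of at most $N-\operatorname{rank}(Z)$ in (3).

For the third, let $\Pi$ be the orthogonal projection onto the null space of $Z^T$. The matrix $V$ acts as $\sigma^2I$ on this space, so

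$$
\Pi\preceq\sigma^2V^{-1}\preceq I. \tag{S.8}
$$

Now take traces.

The fourth follows from $V/\sigma^2\succeq I+ZZ^T/\tau_N\succeq I+Z_LZ_L^T/\tau_N$.

### S.3.2 Closing the chain

Fix $L$ and take any parameter sequence with $\tau_N\to0$. There are finitely many neighbourhood types at each radius. By a diagonal argument, every subsequence has a further subsequence along which all type proportions converge. The limits are consistent across radii and define a random rooted graph. By (A1) and the degree bound, this graph is almost surely a tree.

Along this subsequence, Lemma 5 and (S.7) show that each of

$$
\nu/N,\qquad 1-\operatorname{rank}(Z)/N,\qquad\sigma^2\operatorname{tr}(V^{-1})/N
$$

lies in the interval

$$
[\,\bar\rho-2d/L-o_P(1),\ \bar\rho+o_P(1)\,]. \tag{S.9}
$$

The original subsequence and $L$ were arbitrary. Therefore

$$
\operatorname{tr}(\Pi)=\nu+o_P(N)\qquad\text{and}\qquad\sigma^2\operatorname{tr}(V^{-1})=\nu+o_P(N). \tag{S.10}
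$$

Together with (S.7), this proves part (a).

### S.3.3 The information matrices

The columns of $X_A$ are in the range of $Z$, so $\Pi X_A=0$ and $\Pi X_B=\Pi\zeta$. In (2), use (S.8) for a lower bound and the choice $a=\Gamma^Tb$ for an upper bound. This gives

$$
\zeta^T\Pi\zeta\ \preceq\ \sigma^2\mathcal I_B\ \preceq\ \zeta^T(\sigma^2V^{-1})\zeta .
$$

The left side is free of the parameters. Lemma 2 and (S.10) now prove parts (b) and (c) for $\beta_B$.

Mean and covariance parameters are orthogonal in a Gaussian linear model. Hence

$$
2\mathcal I_{\sigma^2}=\min_D\big\|V^{-1/2}(I-ZDZ^T)V^{-1/2}\big\|_F^2,
$$

where $\|\cdot\|_F$ is the Frobenius norm and $D=\operatorname{blockdiag}(I_m\otimes D_1,I_{m'}\otimes D_2)$ for symmetric $D_1$ and $D_2$. The matrix inside the norm acts as $\sigma^{-2}I$ on the range of $\Pi$. This fact, the choice $D=0$ and (S.8) give

$$
\nu\le\operatorname{tr}(\Pi)\le2\sigma^4\mathcal I_{\sigma^2}\le\sigma^4\operatorname{tr}(V^{-2})\le\sigma^2\operatorname{tr}(V^{-1}).
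$$

Another use of (S.10) completes the proof. ∎

## S.4 Derivation of Result 2

Fix $L$, and assign class $\infty$ to all degrees above $L$. Given any subsequence, pass to a further one along which the proportions of subject slots and item slots in each class converge, to $\pi$ and $\pi'$ say.

Choose two observations independently and uniformly. Reveal their $t$-neighbourhoods in $\mathcal G_L$ one matched pair at a time. The number of steps is bounded in terms of $L$ and $t$, and each step selects a uniformly random unused slot. That slot belongs to a previously seen free vertex with probability $O(1/N)$. Its class has law $\pi$ or $\pi'$ up to $o(1)$.

The two neighbourhoods therefore converge in total variation to those of two independent copies of $\mathcal T(\pi,\pi')$. So each type proportion has the required limiting mean and a vanishing variance, and $\mathcal G_L$ converges locally to $\mathcal T(\pi,\pi')$.

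Section S.3 used (A1) only to obtain local convergence to a tree along subsequences. Its conclusions therefore hold here. By (S.9) and Lemma 6,

$$
|\nu/N-\delta(\pi,\pi')|\le2d/L+o_P(1).
$$

By (S.6), the quantity $\delta$ in (4) satisfies $|\delta-\delta(\pi,\pi')|\le2d/L+o(1)$. The subsequence and $L$ were arbitrary, so $\nu/N-\delta\to0$ in probability. ∎

## S.5 Derivation of Result 3

Given its totals, the design is randomized; vertices with no observations are discarded. The proportions $\pi_j$ and $\pi'_j$ converge in probability to $e^{-k}k^{j-1}/(j-1)!$. These limits sum to one, so the convergence holds in total variation. By (S.6), both $\psi$ and $\psi'$ converge uniformly to $q\mapsto\Psi(kq)/k$.

Result 2 and the last part of Lemma 3 now give (5), with the maximum restricted to $f=kq\le k$. Replacing a general $f$ by $\min(f,k)$ lowers $\Psi(f)$ by at most $\int(f-k)_+d\mu$, and lowers $\int f^2d\mu/(2k)$ by at least that amount. The restriction can therefore be removed. Criterion (6) follows immediately.

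For the upper bound in (7), take $f=c\mathbf 1_W$ with $c=2\dim(W)/\mu(W)$. Then $\Psi(f)\ge c\mu(W)-\dim W=\dim W$. The ratio in (6) is thus at most $2\dim(W)/\mu(W)$.

For the lower bound, let $k>k^*$. Since $\delta(k)>0$, Lemma 3 provides a non-zero $q$ with $q(x)=P(x\in W)$, where $W$ is the span of a Poisson sample of intensity $kq\,d\mu$. Then

$$
\int q\,d\mu=E\mu(W)\le\frac{E\dim W}{d_{\rm eff}}\le\frac k{d_{\rm eff}}\int q\,d\mu .
$$

Hence $k\ge d_{\rm eff}$, which proves (7). ∎

It remains to justify the use of constant $f$ in Table 1. In the first and last cases, $\Psi(f)$ depends only on $\int f\,d\mu$, and Jensen's inequality applies.

In the other two cases, the mixed second derivatives of $\Psi$ are non-negative, by (S.11) below. Therefore $\Psi(f\vee g)+\Psi(f\wedge g)\ge\Psi(f)+\Psi(g)$, and the pointwise maximum of two maximizers of (5) is again a maximizer. Permuting the levels of $T$ preserves the objective. The pointwise maximum over all permutations of a maximizer is thus a constant maximizer.

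## S.6 Derivation of Corollary 1

Suppose that $\beta$ is the first entry of $\beta_B$. Let $b$ be the first column of $\Omega^{-1}/C$, so that $b_1=1$ and $b^T\Omega b=1/C$. Take $\Sigma$ and $\Sigma'$ such that $\tau_N\to0$.

Compare the null point $(\beta_A,\beta_B)=(0,0)$ with the alternative $(h\sigma/\sqrt N)(-a,b)$, where $a$ attains the minimum in (2). By Result 1(c), their squared Mahalanobis distance is

$$
h^2\sigma^2\,b^T\mathcal I_Bb/N=h^2\delta/C+o_P(1).
$$

The Neyman–Pearson lemma gives the upper bound on power.

If $\delta>0$, then $\zeta^T\Pi\zeta=N\delta\Omega+o_P(N)$ is invertible with probability tending to one. On this event the least squares estimator of $\beta_B$ has law $N\{\beta_B,\sigma^2(\zeta^T\Pi\zeta)^{-1}\}$, whatever $\Sigma$ and $\Sigma'$ are. The residual sum of squares is independent of it, and is $\sigma^2$ times a chi-squared variable with $\operatorname{tr}(\Pi)-d_B$ degrees of freedom. These degrees of freedom diverge in probability, so the $t$-test has the stated power. ∎

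## S.7 Proofs of Lemmas

### S.7.1 Proof of Lemma 1

If $R<\infty$, apply the Sherman–Morrison formula on the range of $M$. Otherwise choose $a$ in the null space of $M$ with $wx^Ta=1$. Then $(M+wxx^T)a=x$, so $wx^T(M+wxx^T)^+x=wx^Ta=1$.

The minimum in the last statement is attained at $a=sM^{-1}x/(1+R)$. ∎

### S.7.2 Proof of Lemma 2

Fix a vector $b$, and put $z_e=b^T\zeta_e$ and $\omega=b^T\Omega b$. Given the design and $X_A$, the $z_e$ are independent with mean zero and variance $\omega$. Hence $\sum_{e\ne f}M_{ef}z_ez_f$ has mean zero and variance at most $2\omega^2N$.

For the diagonal terms, put $\eta_e=z_e^2-\omega$. Truncate $\eta_e$ at $|\eta_e|\le K$ and recentre conditionally. The truncated part of $\sum_eM_{ee}\eta_e$ has variance at most $NK^2$. The remainder has expected absolute value at most $2NE\{|\eta_1|\mathbf 1(|\eta_1|>K)\}$. Divide by $N$, let $N\to\infty$ and then let $K\to\infty$. Polarization in $b$ gives the matrix statement. ∎

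### S.7.3 Proof of Lemma 3

*Convexity.* Each of the $j$ draws in $\mathcal S_j(q)$ either yields a vector, according to the measure $q\,d\mu$, or yields nothing. Expectations are multilinear in these $j$ laws. Adding $x$ to a list raises its nullity by one if $x$ is in its span, and by zero otherwise. This gives the stated gradient.

Differentiating again shows that, for $2\le j<\infty$, the Hessian of $\psi_j$ is the integral operator on $L^2(\mu)$ with kernel

$$
(j-1)\,P\big\{x\notin W,\ y\notin W,\ W+\operatorname{span}(x)=W+\operatorname{span}(y)\big\},\qquad W=\operatorname{span}\mathcal S_{j-2}(q). \tag{S.11}
$$

For fixed $W$, the event defines an equivalence relation on the complement of $W$. The quadratic form of its indicator at a function $h$ is $\sum_{\mathcal C}(\int_{\mathcal C}h\,d\mu)^2$, where the sum is over the classes of positive measure. So the Hessian is positive semidefinite. For Poisson sampling from a finite matroid, this argument appears in Dughmi *et al.* (2011).

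The functions $\psi_1$ and $\psi_\infty$ are linear, and the moment condition permits termwise differentiation. Thus $\psi$ and $\psi'$ are convex.

*Attainment.* The set $\mathcal Q$ is weakly compact and weakly metrizable in $L^2(\mu)$. Each $\psi_j$ is a finite sum of integrals of bounded kernels against products $q(x_1)\cdots q(x_l)$. Weak convergence of uniformly bounded functions implies weak convergence of these products. So each $\psi_j$ is weakly continuous, and so are $\psi$ and $\psi'$ by uniform convergence.

The minimum $\underline H(q)\equiv\min_{q'}H(q,q')$ is therefore attained. As an infimum of weakly continuous functions, $\underline H$ is weakly upper semicontinuous. It has a maximizer $q_0$.

*Stationary pairs.* If $(q,q')$ is stationary, then $q'$ minimizes the convex function $H(q,\cdot)$. Hence $H(q,q')=\underline H(q)\le\delta(\pi,\pi')$.

Conversely, put $q_1'=\nabla\psi(q_0)$ and $q_1=\nabla\psi'(q_1')$, which both lie in $\mathcal Q$. By convexity, $q_1'$ minimizes $H(q_1,\cdot)$ and $q_0$ minimizes $H(\cdot,q_1')$. Therefore

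$$
\underline H(q_1)=H(q_1,q_1')\ge H(q_0,q_1')\ge\underline H(q_0).
$$

Maximality of $q_0$ forces equality throughout. The convex function $H(\cdot,q_1')$ is then constant on the segment from $q_0$ to $q_1$. Along this segment the Hessian of $\psi$ has zero quadratic form at $q_1-q_0$. Being positive semidefinite, it annihilates $q_1-q_0$.

It follows that $\nabla\psi(q_1)=\nabla\psi(q_0)=q_1'$. So $(q_1,q_1')$ is stationary, and its value is $\delta(\pi,\pi')$.

*The symmetric case.* Clearly $\delta(\pi,\pi)\le\sup_qH(q,q)$. The supremum is attained, by weak upper semicontinuity. At a maximizer $q$, the derivative in the feasible direction $\nabla\psi(q)-q$ equals $2\int\{\nabla\psi(q)-q\}^2d\mu$ and cannot be positive. So $(q,q)$ is stationary, which gives the reverse inequality. ∎

### S.7.4 Proof of Lemma 4

Let $\tau\ge0$. At a free vertex $v$, define weights, a matrix and leverages by

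$$
w_f=\frac1{1+r^\tau(f,v^f)},\qquad M_v=\tau I+\sum_{f\ni v}w_fx_fx_f^T,\qquad\ell^\tau(f,v)=w_fx_f^TM_v^+x_f .
$$

Put $\ell^\tau(f,v)=0$ if $v$ is pinned.

Let $e$ have ends $v$ and $v'$, and suppose that $\rho^\tau(e)>0$. Lemma 1 and the recursion give $\ell^\tau(e,v)=r^\tau(e,v)\rho^\tau(e)$, and likewise at $v'$. Hence

$$
\rho^\tau(e)=1-\ell^\tau(e,v)-\ell^\tau(e,v')\qquad\text{whenever }\rho^\tau(e)>0. \tag{S.12}
$$

Now take $\tau=0$ and a free vertex $v$. Let $A_v=\{f\ni v:w_f>0\}$. By the recursion, $F^*_v$ consists of those members of $A_v$ whose vectors lie in the span of the other members.

The leverages over $A_v$ sum to $\operatorname{tr}(M_v^+M_v)=\operatorname{rk}(A_v)$. Each member of $A_v\setminus F^*_v$ has leverage one, by Lemma 1, and its deletion lowers the rank by one. Consequently

$$
\sum_{f\in F^*_v}\ell^0(f,v)=\operatorname{rk}(F^*_v). \tag{S.13}
$$

By (S.12), with $v$ and $v'$ the ends of $o$,

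$$
\rho^0(o)=\mathbf 1(o\in F^*)\{1-\ell^0(o,v)-\ell^0(o,v')\}.
$$

Take expectations, and apply (S.2) and (S.13) to each leverage term. The result is $\bar\rho=Eg_{F^*}(o)$. ∎

### S.7.5 Proof of Lemma 5

*The upper bound.* Fix $\tau>0$ and $t\ge1$, and let $\mathbf e$ be the coordinate vector of observation $e$. The ridge regression identity gives

$$
\big\{(I+Z_LZ_L^T/\tau)^{-1}\big\}_{ee}=\min_u\big\{\|\mathbf e-Z_Lu\|^2+\tau\|u\|^2\big\}.
$$

Suppose that the $t$-neighbourhood of $e$ is a tree. Restrict $u$ to vanish except at the free vertices within distance $t-1$ of an end of $e$.

Minimize over the remaining blocks from the leaves inwards. By Lemma 1, eliminating the branch beyond a child edge $f$ of $v$ leaves the term $(x_f^Tu_v)^2/(1+r)$, where $r$ is the value that (S.4) assigns to that truncated branch. Minimizing jointly over the two ends of $e$ finally gives $\rho^\tau_t(e)$. So the diagonal entry is at most $\rho^\tau_t(e)$.

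Every diagonal entry is at most one, and only $o_P(N)$ neighbourhoods fail to be trees. By (S.1), the normalized trace is at most $E\rho^\tau_t(o)+o_P(1)$. The trace is increasing in $\tau$, so the same bound holds with $\tau_N$ in the trace once $\tau_N\le\tau$. Now apply (S.5).

*The lower bound.* Let $F(t,K)$ consist of the edges $e$, with ends $v$ and $v'$, whose $t$-neighbourhood is a tree and which satisfy

$$
r^0_t(e,v)+r^0_t(e,v')\le K.
$$

Then $g_{F(t,K)}$ is a bounded function of the marked $(t+1)$-neighbourhood. By (S.1),

$$
N^{-1}\max_F\sum_eg_F(e)\ge Eg_{F(t,K)}(o)-o_P(1).
$$

On $\mathcal T$, let $t\to\infty$ and then $K\to\infty$. Since $r^0_t\uparrow r^0$, the indicator of $F(t,K)$ converges to that of $F^*$ at every edge. Only finitely many edges meet $o$, so bounded convergence gives $Eg_{F(t,K)}(o)\to Eg_{F^*}(o)$. By Lemma 4 this limit is $\bar\rho$. ∎

### S.7.6 Proof of Lemma 6

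*Labellings and stationary pairs.* A *labelling* assigns a subspace $W_v$ to each vertex of $\mathcal T(\pi,\pi')$. We require that $W_v=\mathbb R^d$ at pinned vertices, and that at free vertices

$$
W_v=\operatorname{span}\{x_f:\ f\text{ is a child edge of }v,\ x_f\in W_{v^f}\}. \tag{S.14}
$$

Call a random labelling *homogeneous* if the recursive description of the tree in Section S.1.3 remains valid for the labelled branches. That is, there is one law for labelled subject branches and one for labelled item branches. The branches below a vertex are independent of each other and of the marks on the edges leading to them, and the same is true of the two branches at $o$.

For a homogeneous labelling, let $q(x)$ be the probability that $x$ lies in the subspace at the top of an item branch. Let $q'(x)$ be the same probability for a subject branch. At a subject of finite class $j$, the list in (S.14) has the law of $\mathcal S_{j-1}(q)$. Hence $q'=\nabla\psi(q)$, and likewise $q=\nabla\psi'(q')$. So $(q,q')$ is stationary.

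Every stationary pair arises in this way. Given $(q,q')$, let $\mathcal L$ be the law of $\operatorname{span}\mathcal S_{J-1}(q)$ with $J\sim\pi$, interpreted as $\mathbb R^d$ when $J=\infty$. Define $\mathcal L'$ from $q'$ and $\pi'$ in the same way.

Generate the tree down to the vertices of generation $t$, without revealing their classes. Give these vertices independent subspaces, with law $\mathcal L$ for subjects and $\mathcal L'$ for items, and apply (S.14) inwards. By stationarity, one step maps $\mathcal L'$ to $\mathcal L$ and $\mathcal L$ to $\mathcal L'$. The resulting laws are therefore consistent in $t$. Kolmogorov's extension theorem yields a homogeneous labelling with the given $q$ and $q'$.

*A counting identity.* Fix a homogeneous labelling. Let $v$ and $v'$ be the subject and item ends of $o$, and put $\mathcal E=\{x_o\in W_v\cap W_{v'}\}$. Then $P(\mathcal E)=\int qq'\,d\mu$.

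If $v$ is free, define

$$
A_v=\{f\ni v:\ x_f\in W_{v^f}\},
$$

where $f=o$ is allowed. Let $B_v$ consist of the members of $A_v$ that lie in the span of the other members. Then $o\in B_v$ exactly when $\mathcal E$ occurs. Deleting the members of $A_v\setminus B_v$ leaves the nullity unchanged, so

$$
\operatorname{rk}(B_v)=|B_v|-\operatorname{nul}(A_v).
$$

Given that $v$ has finite class $j$, the $j$ pairs consisting of a mark $x_f$ and the labelled branch at $v^f$ are independent and identically distributed. Thus $A_v$ has the law of $\mathcal S_j(q)$, and $E(|B_v|\mid J=j)=jP(\mathcal E\mid J=j)$. For the pinned class, $P(\mathcal E\mid J=\infty)=\psi_\infty(q)$. Summing over classes gives

$$
\kappa\equiv E\Big\{\mathbf 1(v\text{ free})\frac{\operatorname{rk}(B_v)}{\deg(v)}\Big\}=P(\mathcal E)-\psi(q).
$$

The corresponding quantity at $v'$ is $\kappa'=P(\mathcal E)-\psi'(q')$. Hence

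$$
P(\mathcal E)-\kappa-\kappa'=H(q,q'). \tag{S.15}
$$

*One stationary pair has value $\bar\rho$.* At each free vertex $u$, let $W_u$ be the span of the marks on those child edges $f$ for which $r^0(f,u^f)<\infty$. Put $W_u=\mathbb R^d$ at pinned vertices. By the recursion, $r^0(f,u^f)<\infty$ if and only if $x_f\in W_{u^f}$, so (S.14) holds. This labelling is homogeneous, because each label is a fixed function of its marked branch.

For this labelling, $\mathcal E=\{o\in F^*\}$ and $B_v=F^*_v$ at each free end $v$ of $o$. The left side of (S.15) is therefore $Eg_{F^*}(o)$, which equals $\bar\rho$ by Lemma 4.

*No stationary pair has a larger value.* Take any homogeneous labelling and any $\tau>0$. At a free end $v$ of $o$, use the weights from Section S.7.4 to form $M_B=\sum_{f\in B_v}w_fx_fx_f^T$. This matrix has rank $\operatorname{rk}(B_v)$ and satisfies $0\preceq M_B\preceq M_v$. Hence

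$$
\sum_{f\in B_v}\ell^\tau(f,v)=\operatorname{tr}(M_v^{-1}M_B)\le\operatorname{rk}(B_v).
$$

The exchangeability used in the counting identity now gives $E\{\mathbf 1_{\mathcal E}\,\ell^\tau(o,v)\}\le\kappa$. The same argument at $v'$ gives the bound $\kappa'$. Since $\rho^\tau(o)>0$, equations (S.12) and (S.15) yield

$$
E\rho^\tau(o)\ge E\{\mathbf 1_{\mathcal E}\,\rho^\tau(o)\}\ge P(\mathcal E)-\kappa-\kappa'=H(q,q').
$$

Letting $\tau\downarrow0$ and using (S.5) gives $\bar\rho\ge H(q,q')$.

Thus $\bar\rho$ is the largest value of $H$ over stationary pairs. By Lemma 3 it equals $\delta(\pi,\pi')$. ∎
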